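# On the finite reduction of the primal-dual iterates for unbalanced optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Beckmann formulation of unbalanced optimal transport (UOT) has the same minimizers as optimal transport (OT) once the penalty $\alpha$ exceeds a critical value, which is bounded independently of the mesh. We ask whether the iterates of the primal-dual hybrid gradient algorithm have the same critical value. The answer depends on the norm used for the flux. For the $\ell_1$ and $\ell_\infty$ norms they do: above the critical value, the source term becomes exactly zero after finitely many steps, from every initial point. For every other $\ell_p$ norm in dimension $d\ge2$, there are data for which no penalty has this property. The positive answer follows from a general theorem. On any polyhedral saddle point problem, and in particular on any linear program, the algorithm identifies the entire active set of its limit in finitely many steps. Strict complementarity is not needed, and the number of steps is bounded on bounded sets of initial points.

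## 1 Introduction

The Wasserstein-1 distance between two densities is the least total flux needed to turn one into the other. Its unbalanced version also allows mass to be created or destroyed, at a price $\alpha$ per unit. On a grid $\Omega_h\subset[0,L]^d$, with $\rho$ the difference of two probability densities, the UOT problem is

$$
\min_{m,\eta}\ \sum_{x\in\Omega_h}\big(|m(x)|_p+\alpha|\eta(x)|\big)\qquad\text{s.t.}\quad \operatorname{div}^h m-\eta=\rho. \tag{1.1}
$$

Imposing $\eta=0$ gives the OT problem studied in [2, 3]. Both can be solved by the primal-dual hybrid gradient (PDHG) algorithm [4, 5].

Xiong, Li, Zhu and Zhang [1, Theorem 4.1] proved that the minimizers of (1.1) have $\eta=0$ whenever $\alpha>dL/2$, on every mesh. They also considered the iterates. Their Theorem 4.2 states that $\eta^k=0$ for large $k$ if $\alpha>M$, so that the UOT algorithm turns into the OT algorithm. The constant in the proof is

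$$M=\max\{dL/2,\ \|\varphi^\infty\|_\infty\},$$

where $\varphi^\infty$ is the limit of the dual iterates. This limit depends on $\alpha$ and on the initial point, and it always satisfies $\|\varphi^\infty\|_\infty\le\alpha$. The argument therefore covers the runs in which this inequality is strict. Dual solutions with equality exist however large $\alpha$ is, because an OT potential can be shifted by a constant until it touches $\alpha$. This raises the following question.

*Do the iterates have a critical penalty that is independent of the initial point and bounded independently of the mesh? If so, is it the critical penalty of the minimizers?*

A limit with $\eta^\infty(x)=0$ and $|\varphi^\infty(x)|=\alpha$ violates strict complementarity, and the existing theory of active set identification does not decide this case. Liang, Fadili and Peyré [6] prove finite identification for primal-dual methods under a nondegeneracy condition that excludes it. Without that condition, Fadili, Malick and Peyré [7] show for related splitting methods that the active set of the iterates lies between two sets determined by the limit.

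The closest result is due to Lu and Yang [8]; see also [9]. For PDHG on a possibly degenerate linear program, they bound the time needed to identify the variables whose limit or limiting reduced cost is positive. The remaining, degenerate variables are not shown to vanish. Their bound also diverges as the smallest of those positive quantities tends to zero.

We obtain three results.

1. On every polyhedral problem, PDHG identifies the whole active set of its limit, degenerate part included. The time needed is bounded on bounded sets of initial points (Theorem 3.1).
2. For $p\in\{1,\infty\}$, the answer to both questions is yes. In particular one may take $M=dL/2$, and a single iteration count works for all $\alpha\ge\alpha_0>dL/2$ (Theorem 4.1).
3. For $1<p<\infty$ and $d\ge2$, the answer is no, even on a fixed mesh (Theorem 4.2). In this case $M$ must depend on the initial point, and we give an explicit choice that does not involve $\alpha$ (Proposition 4.1).

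The main step is to show that the degenerate variables cannot approach zero gradually. Their generating functions have coefficients in a pointed cone, so a first singularity would have to lie on the positive real axis. The skew symmetry of the saddle point problem rules this out. Such a use of Pringsheim's theorem is classical in the oscillation theory of linear delay and difference equations [10]. Here it is applied to a nonlinear iteration, through the sign of the pairing between a cone and its polar.

Section 2 collects known facts about the algorithm. Section 3 proves the identification theorem, and Section 4 treats the UOT problem. The background lemmas are proved in Appendix A.

## 2 Background on the primal-dual hybrid algorithm

### 2.1 Notations and definitions

Let $F$ and $G$ be proper closed convex functions on Euclidean spaces, and let $K$ be a linear map. We assume throughout that

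$$\min_u\max_y\ F(u)+\langle Ku,y\rangle-G(y) \tag{2.1}$$

has a saddle point, and that the step sizes $\mu,\tau>0$ satisfy $\mu\tau\|K\|^2<1$. The PDHG iteration is

$$u^{k+1}=\operatorname{Prox}_{\mu F}(u^k-\mu K^\top y^k),\qquad y^{k+1}=\operatorname{Prox}_{\tau G}\big(y^k+\tau K(2u^{k+1}-u^k)\big). \tag{2.2}$$

Put $z=(u,y)$, $\Psi(z)=F(u)+G(y)$ and

$$Q=\begin{pmatrix}I/\mu&-K^\top\\-K&I/\tau\end{pmatrix},\qquad S=\begin{pmatrix}0&K^\top\\-K&0\end{pmatrix}.$$

Then $Q$ is positive definite and $S$ is skew-symmetric. As observed in [11], (2.2) is the proximal point iteration

$$Q(z^k-z^{k+1})-Sz^{k+1}\in\partial\Psi(z^{k+1}). \tag{2.3}$$

We write it as $z^{k+1}=\Phi(z^k)$ and call $(z^k)$ the *orbit* of $z^0$. The fixed points of $\Phi$ are the saddle points. We set $\|z\|_Q^2=\langle Qz,z\rangle$.

A convex function is *polyhedral* if its epigraph is a polyhedron. The change of variables $z\mapsto Q^{1/2}z$ brings (2.3) to the normalized form

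$$z^k-z^{k+1}-Sz^{k+1}\in\partial\Psi(z^{k+1}), \tag{2.4}$$

with a new skew-symmetric $S$ and a new $\Psi$. It preserves polyhedrality and the relation $\partial\Psi(z)=\partial\Psi(z')$. In (2.4) we allow any skew-symmetric $S$ and any proper polyhedral $\Psi$ on $\mathbb R^n$ for which a fixed point exists.

For a polyhedral cone $C$, let $C^\circ=\{\nu:\langle\nu,e\rangle\le0\ \text{for all } e\in C\}$ be its polar. Its normal cone at $e\in C$ is $\mathcal N_C(e)=C^\circ\cap e^\perp$. When $\Psi$ is the indicator function of $C$, (2.4) becomes the *conic iteration*

$$e^k\in C,\qquad \nu^k:=e^{k-1}-e^k-Se^k\in\mathcal N_C(e^k)\qquad(k\ge1). \tag{2.5}$$

We write it as $e^k=\Phi_C(e^{k-1})$. The origin is one of its fixed points.

**Definition 2.1.** The *critical cone* at a fixed point $z^*$ is the normal cone of the polyhedron $\partial\Psi(z^*)$ at the point $-Sz^*$.

The usual nondegeneracy condition says that the critical cone is a linear subspace.

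**Definition 2.2.** If the orbit of $z^0$ converges to $z^\infty$, its *identification time* is

$$k_\Psi(z^0)=\inf\{k\ge1:\ \partial\Psi(z^j)=\partial\Psi(z^\infty)\ \text{for all }j\ge k\}\in\mathbb N\cup\{\infty\}.$$

For the conic iteration we write $k_C$.

For the $\ell_1$ norm, equal subdifferentials mean equal sign patterns. For the indicator function of a polyhedron, they mean equal sets of active constraints.

### 2.2 Useful results

The four lemmas below are standard. The first is the convergence theorem for the proximal point method [12].

**Lemma 2.1.** *The map $\Phi$ is nonexpansive for $\|\cdot\|_Q$, and every orbit converges to a fixed point. For every fixed point $z^*$,*

$$\|\Phi(z)-z^*\|_Q^2+\|\Phi(z)-z\|_Q^2\le\|z-z^*\|_Q^2 .$$

*The same holds for (2.4), with $Q=I$.*

**Lemma 2.2.** *If $F=G=0$, then $\Phi$ is linear and normal for the inner product defined by $Q$. Its fixed space is $\ker K\times\ker K^\top$. Its other eigenvalues have modulus $\sqrt{1-\mu\tau\sigma^2}$, where $\sigma$ runs over the positive singular values of $K$.*

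The next lemma is a form of Robinson's reduction lemma; see [13, Section 2E].

**Lemma 2.3.** *Let $z^*$ be a fixed point of (2.4), with critical cone $C$. There is $\delta>0$ such that for $|e|<\delta$:*

(a) *if $e\in C$, then $\partial\Psi(z^*+e)=\partial\Psi(z^*)\cap(-Sz^*+\mathcal N_C(e))$;*

(b) *$\Phi(z^*+e)=z^*+\Phi_C(e)$.*

**Lemma 2.4.** *Every orbit of the conic iteration converges geometrically.*

## 3 Finite identification without nondegeneracy

### 3.1 The identification theorem

**Theorem 3.1.** *Let $F$ and $G$ be polyhedral. For every bounded set $\mathcal B$ there is an integer $k_0$ such that every orbit of (2.2) starting in $\mathcal B$ satisfies*

$$\partial F(u^k)=\partial F(u^\infty),\qquad\partial G(y^k)=\partial G(y^\infty)\qquad\text{for all }k\ge k_0,$$

*where $(u^\infty,y^\infty)$ is the limit of that orbit.*

We first study the conic orbits that converge to the vertex. Associate with $C$ the two subspaces

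$$V=C\cap(-C),\qquad U=C^\perp .$$

**Lemma 3.1.** *Let $e^0\in C$, and suppose that its orbit under (2.5) tends to $0$. Then $e^k\in V$ for all $k\ge0$, and $\nu^k\in U$ for all $k\ge1$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}C$. Replacing $\mathbb R^n$, $S$, $\nu^k$ by $\operatorname{span}C$, $\Pi S\Pi$, $\Pi\nu^k$, we may assume that $C$ spans the space. The second assertion then reads $\nu^k=0$.

Write $e^k=v^k+w^k$ with $v^k\in V$ and $w^k\in C\cap V^\perp$. Note that $C^\circ\subset V^\perp$. The closed cones $C\cap V^\perp$ and $C^\circ$ contain no line. Hence there are linear forms $\ell_1,\ell_2$ with

$$\ell_1(w)\ge|w|\ \ \text{on }C\cap V^\perp,\qquad \ell_2(\nu)\ge|\nu|\ \ \text{on }C^\circ. \tag{3.1}$$

*Step 1: generating functions.* Put $\hat w(\lambda)=\sum_{k\ge1}\lambda^kw^k$, and define $\hat v$ and $\hat\nu$ in the same way. By Lemma 2.4, all three series converge for $|\lambda|<\lambda_1$, for some $\lambda_1>1$. In that range (2.5) gives

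$$\hat\nu(\lambda)=\lambda e^0+T(\lambda)\big(\hat v(\lambda)+\hat w(\lambda)\big),\qquad T(\lambda)=(\lambda-1)I-S. \tag{3.2}$$

We eliminate $\hat v$, whose coefficients have no sign. For real $\lambda>1$, skew symmetry gives

$$\langle T(\lambda)e,e\rangle=(\lambda-1)|e|^2. \tag{3.3}$$

So the compression of $T(\lambda)$ to $V$ is invertible. For each $w\in V^\perp$ there is therefore a unique $v(\lambda,w)\in V$ such that the vector

$$\lambda e^0+T(\lambda)\big(v(\lambda,w)+w\big)=:H(\lambda)w+f(\lambda)$$

lies in $V^\perp$. The matrix $H(\lambda)$ and the vector $f(\lambda)$ are rational in $\lambda$, with no poles in $(1,\infty)$. Moreover $H(\lambda)w=T(\lambda)(v'+w)\in V^\perp$ for some $v'\in V$, so (3.3) yields

$$\langle H(\lambda)w,w\rangle=(\lambda-1)|v'+w|^2\ge(\lambda-1)|w|^2. \tag{3.4}$$

Let $R\in[\lambda_1,\infty]$ be the radius of convergence of $\sum_k(|w^k|+|\nu^k|)\lambda^k$. By (3.2),

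$$\hat\nu(\lambda)=H(\lambda)\hat w(\lambda)+f(\lambda) \tag{3.5}$$

on $(1,\lambda_1)$. Both sides are real analytic on $(1,R)$, so (3.5) holds on all of $(1,R)$.

*Step 2: $R=\infty$.* Suppose $R<\infty$, and fix $t_0\in(1,R)$. For $t\in[t_0,R)$, let a subscript $j$ denote the $j$-th Taylor coefficient at $t$. Cauchy's estimates near the compact interval $[t_0,R]$ give a constant $\beta$, independent of $t$, with $\|H_j\|,|f_j|\le\beta^{j+1}$. We also have

$$\hat w_j=\sum_{k\ge1}\binom kj t^{k-j}w^k\in C,\qquad \hat\nu_j=\sum_{k\ge1}\binom kj t^{k-j}\nu^k\in C^\circ,$$

and hence $\langle\hat\nu_j,\hat w_j\rangle\le0$. Comparing Taylor coefficients in (3.5) gives

$$\hat\nu_j=H(t)\hat w_j+\sum_{i=1}^jH_i\hat w_{j-i}+f_j. \tag{3.6}$$

Taking the inner product with $\hat w_j$ and using (3.4), we obtain

$$(t_0-1)|\hat w_j|\le\beta^{j+1}+\sum_{i=1}^j\beta^{i+1}|\hat w_{j-i}|.$$

Set $\Gamma=\max\{2\beta,(\beta+2\beta^2)/(t_0-1)\}$. If $|\hat w_i|\le\Gamma^{i+1}$ for all $i<j$, the right side is at most $(\beta+2\beta^2)\Gamma^j$. By induction, $|\hat w_j|\le\Gamma^{j+1}$ for every $j$. Then (3.6) gives $|\hat\nu_j|=O(\Gamma^j)$.

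Let $s=1/(2\Gamma)$. Since all terms are nonnegative, the binomial expansion can be rearranged:

$$\sum_{k\ge1}\big(\ell_1(w^k)+\ell_2(\nu^k)\big)(t+s)^k=\sum_{j\ge0}\big(\ell_1(\hat w_j)+\ell_2(\hat\nu_j)\big)s^j<\infty .$$

By (3.1), $R\ge t+s$. As $s$ does not depend on $t$, letting $t\uparrow R$ gives a contradiction.

*Step 3: growth at infinity.* For $\lambda>1$, put $E=v(\lambda,\hat w(\lambda))+\hat w(\lambda)\in C$. By (3.5),

$$\hat\nu(\lambda)=\lambda e^0+T(\lambda)E .$$

Since $\langle\hat\nu(\lambda),E\rangle\le0$, (3.3) gives $(\lambda-1)|E|\le\lambda|e^0|$. Thus $\hat w(\lambda)=O(1)$ and $\hat\nu(\lambda)=O(\lambda)$ as $\lambda\to+\infty$. By (3.1), $\lambda^k|w^k|\le\ell_1(\hat w(\lambda))$ and $\lambda^k|\nu^k|\le\ell_2(\hat\nu(\lambda))$ for $k\geq1$. It follows that

$$w^k=0\quad(k\ge1),\qquad\nu^k=0\quad(k\ge2).$$

*Step 4: the first iterate.* For $v\in V$, write $Sv=Av+Bv$ with $Av\in V$ and $Bv\in V^\perp$. The two components of (2.5) now give

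$$v^k=(I+A)^{-1}v^{k-1}\ \ (k\ge1),\qquad Bv^k=0\ \ (k\ge2),\qquad\nu^1=w^0-Bv^1.$$

The span of $\{v^k:k\ge2\}$ is invariant under $(I+A)^{-1}$. Being finite-dimensional, it is also invariant under $I+A$, so it contains $v^1$. Hence $Bv^1=0$, and $\nu^1=w^0\in C\cap C^\circ=\{0\}$. ∎

Lemmas 2.3 and 3.1 already show that each orbit has a finite identification time. Uniformity needs a further argument, because the radius in Lemma 2.3 depends on the limit and can be arbitrarily small.

*Proof of Theorem 3.1.* We work with (2.4). By compactness, it suffices to show that $k_\Psi$ is locally bounded.

*Step 1: reduction to cones.* Let $z^*$ be the limit of the orbit of $z^0$, and let $C$ be its critical cone. We claim that

$$\sup_{\mathbb R^n}k_C<\infty\quad\Longrightarrow\quad k_\Psi\text{ is bounded near }z^0. \tag{3.7}$$

Take $\delta$ from Lemma 2.3, and choose $j$ with $|\Phi^j(z^0)-z^*|<\delta$. The same inequality holds for all initial points $z$ near $z^0$. By Lemmas 2.1 and 2.3(b), from time $j$ on the orbit of $z$ equals $z^*$ plus an orbit of $\Phi_C$. That conic orbit and its limit lie in the open ball of radius $\delta$. In this ball, Lemma 2.3(a) turns equality of the normal cones of $C$ into equality of the subdifferentials of $\Psi$. Hence $k_\Psi(z)\le j+\sup k_C$.

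It remains to prove that $k_C$ is bounded on $\mathbb R^n$ for every polyhedral cone $C$. We use induction on

$$r(C)=\dim\operatorname{span}C-\dim V\ \ge0 .$$

*Step 2: invariances of $k_C$.* Let $W$ be the set of $\tilde e^0\in V$ whose orbit satisfies $\tilde e^k\in V$ and $\tilde\nu^k\in U$ for all $k\ge1$. For $e\in C$ and $v\in V$ we have

$$\mathcal N_C(e+v)=\mathcal N_C(e)=\mathcal N_C(e)+U .$$

Consequently, for $e^0\in\mathbb R^n$, $\tilde e^0\in W$ and $t\in\mathbb R$, the orbit of $e^0+t\tilde e^0$ is $(e^k+t\tilde e^k)$. So $W$ is a subspace of $V$, the function $k_C$ is invariant under translations by $W$, and $k_C=1$ on $W$. The function $k_C$ is also invariant under positive scaling.

Every orbit enters $C=W+(C\cap W^\perp)$ in one step. It therefore suffices to bound $k_C$ on the compact set

$$\Sigma=\{e\in C\cap W^\perp:\ |e|=1\}.$$

*Step 3: orbits from $\Sigma$ have less degenerate limits.* Let $e^0\in\Sigma$ have limit $e^\infty$, and put $\nu^\infty=-Se^\infty\in\mathcal N_C(e^\infty)$. Suppose that $e^\infty\in V$ and $\nu^\infty\in U$. Then $e^\infty\in W$, so the orbit of $e^0-e^\infty\in C$ tends to $0$. Lemma 3.1 gives $e^0-e^\infty\in W$, whence $e^0\in W$, a contradiction. Therefore $e^\infty\notin V$ or $\nu^\infty\notin U$.

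The critical cone of the conic iteration at $e^\infty$ is the normal cone of $C^\circ\cap(e^\infty)^\perp$ at $\nu^\infty$, namely

$$C'=(C+\mathbb Re^\infty)\cap(\nu^\infty)^\perp .$$

It satisfies

$$V+\mathbb Re^\infty\ \subset\ C'\ \subset\ (\operatorname{span}C)\cap(\nu^\infty)^\perp,$$

so $r(C')<r(C)$. If $r(C)=0$, this shows that $\Sigma$ is empty, which starts the induction. Otherwise $k_{C'}$ is bounded by the induction hypothesis. Applying (3.7) to the indicator function of $C$, we see that $k_C$ is bounded near $e^0$. By compactness it is bounded on $\Sigma$. ∎

### 3.2 Consequences

The local rate found for polyhedral problems in [6] now holds without nondegeneracy, from a uniform time on.

**Corollary 3.1.** *In Theorem 3.1, let $V_F$ and $V_G$ be the subspaces orthogonal to the affine hulls of $\partial F(u^\infty)$ and $\partial G(y^\infty)$. Let $\bar K:V_F\to V_G$ be the compression of $K$, and let $\sigma$ be its least positive singular value. Then*

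$$\|z^{k+1}-z^\infty\|_Q\le\sqrt{1-\mu\tau\sigma^2}\ \|z^k-z^\infty\|_Q\qquad(k\ge k_0).$$

*If $\bar K=0$, then $z^k=z^\infty$ for $k\ge k_0$.*

*Proof.* Let $k\ge k_0$ and $e^k=z^k-z^\infty$. Every $g\in\partial\Psi(z^\infty)=\partial\Psi(z^k)$ satisfies $\langle g,e^k\rangle=\Psi(z^k)-\Psi(z^\infty)$. The right side does not depend on $g$, so $e^k\in V_F\times V_G$. By (2.3), the vector $Q(e^k-e^{k+1})-Se^{k+1}$ is a difference of two elements of $\partial\Psi(z^\infty)$, and hence is orthogonal to $V_F\times V_G$.

Thus $(e^k)_{k\ge k_0}$ is an orbit of the linear iteration of Lemma 2.2 for $\bar K$. It tends to $0$, so it has no component in the fixed space. Lemma 2.2 gives the result. ∎

**Remark 3.1.** In a linear program, the degenerate variables are never the last to settle. Consider $\min\{\langle c,u\rangle:Ku=b,\ u\ge0\}$, with limiting reduced costs $s=c+K^\top y^\infty$. Suppose that for all $k\ge k_1$,

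$$u_i^k>0\ \text{ whenever }u_i^\infty>0,\qquad u_i^k=0\ \text{ whenever }s_i>0 .$$

The critical cone is defined by $e_i=0$ when $s_i>0$, and by $e_i\ge0$ when $s_i=u_i^\infty=0$. Checking (2.3) coordinate by coordinate shows that, after normalization, $(z^k-z^\infty)_{k\ge k_1}$ is a conic orbit starting in this cone. Lemma 3.1 gives $u_i^k=0$ for every degenerate index $i$ and every $k\ge k_1$. Explicit bounds on $k_1$, such as those of [8], therefore apply to the whole support.

## 4 Reduction of the UOT iterates to the OT iterates

### 4.1 Problem descriptions

We use the scheme of [1], omitting the common weight $h^d$, which does not affect the iterates. Let $\Omega_h=\{0,h,\dots,L\}^d$ with $L=Nh$, and let $1\le p\le\infty$ and $1/p+1/q=1$. The flux $m(x)$ has one component for each direction $i$ with $x_i<L$. In these directions,

$$(\nabla_h\varphi)_i(x)=\frac{\varphi(x+h\mathbf e_i)-\varphi(x)}h,$$

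and $\operatorname{div}^h=-\nabla_h^\top$. Problem (1.1) has the form (2.1), where $u=(m,\eta)$, $y=\varphi$, $K=[\operatorname{div}^h,-I]$, $F$ is the objective, and $G(\varphi)=\langle\rho,\varphi\rangle$. The algorithm reads

$$
\begin{aligned}
m^{k+1}(x)&=\operatorname{Prox}_{\mu|\cdot|_p}\big(m^k(x)+\mu\nabla_h\varphi^k(x)\big),\\
\eta^{k+1}(x)&=\operatorname{Prox}_{\mu\alpha|\cdot|}\big(\eta^k(x)+\mu\varphi^k(x)\big),\\
\varphi^{k+1}&=\varphi^k+\tau\big(\operatorname{div}^h(2m^{k+1}-m^k)-(2\eta^{k+1}-\eta^k)-\rho\big).
\end{aligned}\tag{4.1}
$$

When $\eta^k=\eta^{k+1}=0$, this is a step of the OT algorithm.

Both problems have saddle points, since their objectives are finite and coercive and their affine constraints are feasible. Those of UOT are characterized by

$$\nabla_h\varphi(x)\in\partial|m(x)|_p,\qquad\varphi(x)\in\alpha\,\partial|\eta(x)|,\qquad\operatorname{div}^hm-\eta=\rho. \tag{4.2}$$

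For OT, one sets $\eta=0$ and drops the middle condition. In either case the first condition gives

$$\max\varphi-\min\varphi\le dL. \tag{4.3}$$

Define the critical penalty by

$$\alpha_h^*=\min\{\|\varphi\|_\infty:\ \varphi\text{ is a dual solution of the OT problem}\}.$$

Dual solutions of OT can be shifted by constants, so (4.3) gives $\alpha_h^*\le dL/2$, the bound of [1]. For $p=1$, equality holds for point masses at opposite corners.

If $\alpha>\alpha_h^*$, an OT dual solution with $\|\varphi\|_\infty<\alpha$ is also a UOT dual solution. Then (4.2) forces $\eta=0$ in every minimizer. Conversely, if some minimizer has $\eta=0$, then (4.2) gives $\alpha\ge\alpha_h^*$. So $\alpha_h^*$ is the threshold for the minimizers.

### 4.2 Polyhedral norms

**Theorem 4.1.** *Let $p\in\{1,\infty\}$ or $d=1$. Fix the mesh, the data and the step sizes, and let $\mathcal B$ be a bounded set of initial points.*

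(i) *For every $\alpha>0$ there is $k_0$ such that $\operatorname{sign}\eta^k=\operatorname{sign}\eta^\infty$ for all $k\ge k_0$ and all initial points in $\mathcal B$. In particular, for $k\ge k_0$,*

$$\eta^k=0\ \text{ if }\alpha>\alpha_h^*,\qquad\eta^k\ne0\ \text{ if }\alpha<\alpha_h^*.$$

(ii) *For every $\alpha_0>dL/2$ there is a single $k_0$ such that $\eta^k=0$ for all $k\ge k_0$, all $\alpha\ge\alpha_0$ and all initial points in $\mathcal B$.*

*Proof.* The functions $F$ and $G$ are polyhedral, and $\partial F(m,\eta)$ determines $\operatorname{sign}\eta$. So (i) follows from Theorem 3.1 and Section 4.1.

For (ii), we may take $\mathcal B$ compact. Write $\Phi_\alpha$ for the map (4.1). It is jointly continuous in $\alpha$ and $z$.

We first treat large penalties. For large $\alpha$, we have $\eta^1=0$ for all $z^0\in\mathcal B$, and $z^1$ does not depend on $\alpha$. By Lemma 2.1, the OT orbits starting from these points $(m^1,\varphi^1)$ are uniformly bounded. Once $\alpha$ exceeds the sup norm of all their potentials, they are also orbits of (4.1), with $\eta^k=0$. So there is $\alpha_1\ge\alpha_0$ such that $k_0=1$ works for all $\alpha\ge\alpha_1$.

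By compactness of $[\alpha_0,\alpha_1]\times\mathcal B$, it remains to find a bound near each of its points $(\alpha,z^0)$. Let $z^*=(m^*,0,\varphi^*)$ be the corresponding limit. Since $2\alpha>dL$, (4.3) shows that $\varphi^*$ cannot take both values $\pm\alpha$. Assume $\min\varphi^*>-\alpha$; the other case is symmetric, with the opposite shift below.

There are $\delta\in(0,\alpha)$ and an open $Q$-ball $\mathcal O$ centered at $z^*$ on which $\eta+\mu\varphi>-\mu(\alpha-\delta)$ at every node. Let $\mathbf 1$ be the vector with $m=0$, $\eta=0$ and $\varphi\equiv1$. For $z\in\mathcal O$ and $|t|<\delta/2$,

$$\Phi_{\alpha+t}(z+t\mathbf 1)=\Phi_\alpha(z)+t\mathbf 1. \tag{4.4}$$

Indeed, the flux update ignores constants added to $\varphi$, and on both sides the new source is $\max\{\eta+\mu\varphi-\mu\alpha,0\}$.

Choose $j$ with $\Phi_\alpha^j(z^0)\in\mathcal O$. For $(t,z)$ near $(0,z^0)$, we have $\Phi_{\alpha+t}^j(z)-t\mathbf 1\in\mathcal O$. The ball $\mathcal O$ is invariant under $\Phi_\alpha$. By (4.4), all later sources therefore coincide with those of a $\Phi_\alpha$-orbit starting in $\mathcal O$. Part (i), applied to $\mathcal O$, gives the required bound. ∎

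**Remark 4.1.** For $p=1$, Theorem 3.1 also shows that the set of edges carrying flux, with their orientations, is eventually that of $m^\infty$. If $\alpha>\alpha_h^*$, the number $h^2\sigma^2$ in Corollary 3.1 is the least positive eigenvalue of the Laplacian of the graph formed by these edges.

### 4.3 Non-polyhedral norms

In all remaining cases, including the Euclidean one, the conclusion fails. Curvature of the norm produces a real eigenvalue in $(0,1)$, along which the source can decay without changing sign.

**Theorem 4.2.** *Let $d\ge2$ and $1<p<\infty$. Fix any mesh and any step sizes with $\mu\tau\|K\|^2<1$. There are two probability densities with the following property. For every $\alpha>\alpha_h^*$, there is a nonempty open set of initial points from which $\eta^k\ne0$ for all $k\ge1$.*

*Proof.* *Step 1: a degenerate saddle point.* Consider the nodes

$$a=(0,0,L,\dots,L),\qquad b=a+h\mathbf e_1,\qquad c=a+h\mathbf e_2.$$

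The flux at $a$ has exactly two components. For $\varepsilon>0$, let $m^*(a)=\varepsilon(1,-1)$ and $m^*=0$ elsewhere, and put $\rho=\operatorname{div}^hm^*$. Then $\rho(c)=-\rho(b)=\varepsilon/h$, and $\rho$ vanishes at the other nodes. For small $\varepsilon$, it is the difference between a probability density and the uniform one.

Let $\gamma=2^{-1/q}$, and define

$$\psi(b)=\gamma h,\qquad\psi(c)=-\gamma h,\qquad\psi(x)=\tfrac12\gamma h\operatorname{sign}(x_1-x_2)\ \text{ otherwise}.$$

Then $\nabla_h\psi(a)=(\gamma,-\gamma)$, which is the gradient of $|\cdot|_p$ at $m^*(a)$. At any other node, $\nabla_h\psi$ has at most two nonzero entries, of moduli at most $\gamma$ and $\gamma/2$. Hence

$$|\nabla_h\psi(x)|_q^q\le\tfrac12(1+2^{-q})<1\qquad(x\ne a). \tag{4.5}$$

So $(m^*,\psi)$ is an OT saddle point. Every OT dual solution satisfies $\varphi(b)-\varphi(c)=2\gamma h$, and therefore $\alpha_h^*=\gamma h$.

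For $\alpha>\gamma h$, put $\varphi^*=\psi+\alpha-\gamma h$. Then

$$\varphi^*(b)=\alpha,\qquad|\varphi^*(x)|<\alpha\quad(x\ne b), \tag{4.6}$$

and $z^*=(m^*,0,\varphi^*)$ satisfies (4.2).

*Step 2: reduction to six variables.* Call the coordinates

$$\xi=(m_1(a),m_2(a),\eta(b)),\qquad\phi=(\varphi(a),\varphi(b),\varphi(c))$$

*local*. By (4.5) and (4.6), there is an open $Q$-ball $\mathcal O$ centered at $z^*$ such that, for $z\in\mathcal O$, all nonlocal flux and source coordinates of $\Phi(z)$ vanish. This ball is invariant under $\Phi$. If those coordinates also vanish in $z$, the local ones are updated by PDHG for the $3\times3$ submatrix $K_0$ of $K$ given by

$$K_0^\top\phi=\Big(\frac{\phi_1-\phi_2}h,\ \frac{\phi_1-\phi_3}h,\ -\phi_2\Big).$$

This matrix is invertible, and $\|K_0\|\le\|K\|$.

Let $\tilde\Phi$ be this six-dimensional PDHG map with $\alpha|\xi_3|$ replaced by $\alpha\xi_3$. It agrees with the true update whenever its output has $\xi_3>0$. It fixes the local part $z^*_{\rm loc}$ of $z^*$.

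The norm $|\cdot|_p$ is smooth near $\varepsilon(1,-1)$. Its Hessian there is nonzero, positive semidefinite, and annihilates $(1,-1)$. As a matrix acting on $\xi$, it thus equals $(\kappa/\varepsilon)\omega\omega^\top$, with $\omega=(1,1,0)/\sqrt2$ and $\kappa=\kappa(p)>0$. By the inverse function theorem, $\tilde\Phi$ is smooth near $z^*_{\rm loc}$. Its derivative $J_\varepsilon$ at that point is the map

$$\xi^+=D_\varepsilon(\xi-\mu K_0^\top\phi),\qquad\phi^+=\phi+\tau K_0(2\xi^+-\xi),\qquad D_\varepsilon=I-\frac{\mu\kappa}{\varepsilon+\mu\kappa}\,\omega\omega^\top. \tag{4.7}$$

This matrix does not depend on $\alpha$, and it extends continuously to $\varepsilon=0$.

*Step 3: a dominant real eigenvalue.* The matrix $J_0$ maps $\mathbb R^6$ into $\omega^\perp\times\mathbb R^3$. On that subspace it is the linear iteration of Lemma 2.2 for the injective map $K_0|_{\omega^\perp}$. So $1$ is a simple eigenvalue of $J_0$, with eigenvector $\xi=0$, $\phi=(1,0,0)$, and all other eigenvalues have modulus less than $1$.

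Now fix $\varepsilon>0$ small. Then $J_\varepsilon$ has a simple real eigenvalue $\zeta>1/2$ that is strictly dominant in modulus. It has an eigenvector $v=(\xi,\phi)$ with $\phi_1+\phi_2+\phi_3>0$.

Since $\tilde\Phi$ is nonexpansive, $\zeta\le1$. Also $\zeta\ne1$: a fixed vector of (4.7) satisfies $K_0\xi=0$ and then $D_\varepsilon K_0^\top\phi=0$, so it is zero. Summing the three components of the second equation in (4.7) gives

$$(1-\zeta)(\phi_1+\phi_2+\phi_3)=\tau(2\zeta-1)\xi_3 .$$

Hence the source coordinate $\xi_3$ of $v$ is positive.

*Step 4: an invariant region.* Write $\mathbb R^6=\mathbb Rv\oplus Y$, with $Y$ invariant under $J_\varepsilon$. Choose a norm on $Y$ for which $\|J_\varepsilon|_Y\|<\zeta$. For small $\theta>0$, every point of the open set

$$\mathcal C=\{z^*_{\rm loc}+tv+e:\ 0<t<\delta,\ e\in Y,\ \|e\|<\theta t\}$$

has positive source coordinate. On this set,

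$$\tilde\Phi(z^*_{\rm loc}+tv+e)=z^*_{\rm loc}+\zeta tv+J_\varepsilon e+O(t^2),$$

so $\tilde\Phi(\mathcal C)\subset\mathcal C$ when $\delta$ is small.

Let $\mathcal A$ be the set of $z\in\mathcal O$ whose local part lies in $\mathcal C$ and whose nonlocal flux and source coordinates vanish. It is nonempty, and $\Phi(\mathcal A)\subset\mathcal A$ by Step 2. The set

$$\{z\in\mathcal O:\ \text{the local part of }\Phi(z)\text{ lies in }\mathcal C\}$$

is open, contains $\mathcal A$, and is mapped into $\mathcal A$. Every orbit starting in it has $\eta^k(b)>0$ for all $k\ge1$. ∎

The initial points in Theorem 4.2 depend on $\alpha$. This is unavoidable, as the next bound shows. It applies to every $p$, and its right side does not depend on $\alpha$.

**Proposition 4.1.** *Let $(m^*,\varphi^*)$ be an OT saddle point with $\|\varphi^*\|_\infty\le dL/2$, and put $z^*=(m^*,0,\varphi^*)$. If*

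$$\alpha>\frac{3dL}2+\sqrt{\frac\tau{(N+1)^d}}\ \|z^0-z^*\|_Q, \tag{4.8}$$

*then $\eta^k=0$ for all large $k$.*

*Proof.* The point $z^*$ satisfies (4.2), so $\|z^\infty-z^*\|_Q\le\|z^0-z^*\|_Q$ by Lemma 2.1. Since $K(u^\infty-u^*)=0$, the cross term in $\|z^\infty-z^*\|_Q^2$ vanishes. Hence

$$\sum_x|\varphi^\infty(x)-\varphi^*(x)|^2\le\tau\|z^0-z^*\|_Q^2 .$$

At some node, $|\varphi^\infty-\varphi^*|$ is therefore at most the last term of (4.8). Together with (4.3), this gives $\|\varphi^\infty\|_\infty<\alpha$. We conclude as in [1]: since $\eta^k\to0$, eventually $\|\eta^k+\mu\varphi^k\|_\infty<\mu\alpha$, and then $\eta^{k+1}=0$. ∎

**Remark 4.2.** For $z^0=0$, the bound (4.8) is uniform in the mesh if $\tau/\mu$ is bounded and the discrete optimal fluxes are bounded in mean square. The latter bound is part of Assumption 1 in [3]; we do not prove it here.

## 5 Conclusions

The primal-dual iterates for UOT share the critical penalty of the minimizers, for all data and all initial points, exactly when the $\ell_p$ norm of the flux is polyhedral. In that case the mesh-independent value $dL/2$ works for the algorithm as well. The reason is that PDHG identifies the full active set of every polyhedral problem in finite time, with no nondegeneracy assumption.

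Two quantitative questions remain. The iteration count $k_0$ comes from a compactness argument, and we have no estimate of its dependence on the mesh. For $1<p<\infty$ and the zero initial point, our mesh-independent threshold is conditional on the bounds in Remark 4.2.

## Appendix A. Proofs of the background lemmas

*Proof of Lemma 2.2.* By (2.3), $\Phi=(I+Q^{-1}S)^{-1}$. The map $Q^{-1}S$ is skew-adjoint for the inner product defined by $Q$. So $\Phi$ is normal, with fixed space $\ker S=\ker K\times\ker K^\top$. In singular vector coordinates, each positive singular value $\sigma$ contributes the block

$$\begin{pmatrix}1&-\mu\sigma\\ \tau\sigma&1-2\mu\tau\sigma^2\end{pmatrix}.$$

Its determinant is $1-\mu\tau\sigma^2\in(0,1)$, and its trace is twice that number. Its eigenvalues are thus complex conjugates of modulus $\sqrt{1-\mu\tau\sigma^2}$. ∎

*Proof of Lemma 2.3.* Put $P=\partial\Psi(z^*)$ and $g^*=-Sz^*$. Since $\Psi$ is polyhedral, for small $e$ we have

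$$\Psi(z^*+e)=\Psi(z^*)+\sup_{g\in P}\langle g,e\rangle .$$

So $\partial\Psi(z^*+e)$ is the set of maximizers of $\langle\cdot,e\rangle$ on $P$. The polyhedron $P-g^*$ is contained in its tangent cone $C^\circ$, and the two sets agree near $0$.

If $e\in C$, then $g^*$ is a maximizer. The set of maximizers is then

$$P\cap(g^*+e^\perp)=P\cap(g^*+\mathcal N_C(e)),$$

which proves (a).

For (b), put $e^+=\Phi_C(e)$ and $\nu=e-e^+-Se^+\in\mathcal N_C(e^+)$. Both are $O(|e|)$. For small $e$ we thus have $g^*+\nu\in P$, and (a) gives $g^*+\nu\in\partial\Psi(z^*+e^+)$. This is (2.4) for the step from $z^*+e$ to $z^*+e^+$. ∎

*Proof of Lemma 2.4.* We use Hoffman's bound [14] in the following form. For a polyhedral cone $\mathcal P$ and a linear map $\Lambda$, there is $\kappa>0$ such that $\operatorname{dist}(w,\mathcal P\cap\ker\Lambda)\le\kappa|\Lambda w|$ for all $w\in\mathcal P$.

The graph of $\mathcal N_C$ is the union of the finitely many polyhedral cones $\mathcal F\times(C^\circ\cap\mathcal F^\perp)$, where $\mathcal F$ runs over the faces of $C$. Apply the bound to each of them, with $\Lambda(e,\nu)=Se+\nu$. If $d_k$ is the distance from $e^k$ to the set of fixed points, we obtain

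$$d_{k+1}\le\kappa|Se^{k+1}+\nu^{k+1}|=\kappa|e^k-e^{k+1}|.$$

Lemma 2.1 now gives $(1+\kappa^{-2})d_{k+1}^2\le d_k^2$. After time $k$, the orbit stays within distance $d_k$ of the fixed point nearest to $e^k$. Hence $|e^k-e^\infty|\le2d_k$, which decays geometrically. ∎
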